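\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Tight Inapproximability of Deception by Half-Truths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary can mislead a Bayesian observer simply by withholding evidence. Estornell, Das, and Vorobeychik modeled this as masking variables in a two-stage Bayes network with $n$ variables per stage, and proved that the best mask is NP-hard to approximate within any polynomial factor. Their hard instances use extreme priors, an exponentially unlikely state, and a posterior that the observer cannot compute. We remove all three features. With fair coins as priors and monotone transitions, at almost every state, and with every admissible posterior exactly computable in polynomial time, it is NP-hard to tell whether the adversary can cause almost the largest possible distortion or none at all. We then determine the approximation exponent for additive networks, where the known results were a reduction from Densest $k$-Subgraph and an $n$-approximation for monotone transitions. We prove that ratio $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ and every $\ell_p$ norm, again with fair priors and typical states. Conversely, ratio $\delta n$ is achievable for every constant $\delta>0$, without monotonicity.
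\end{abstract}

\section{Introduction}

A report can be accurate in every line and still leave its reader with false beliefs. A vendor chooses which test results to publish, and a campaign chooses which endorsements to mention. A reader who treats the gaps as accidental fills them in from prior expectations, and whoever chose the gaps can exploit this. It is natural to ask how hard it is to choose them well.

\citet{EDV} posed this question for a two-stage dynamic Bayes network. An attacker sees the first stage and hides at most $k$ of its $n$ bits, after which an unsuspecting observer predicts the second stage. Their main complexity result (their Theorem~3) is that the most misleading mask has no polynomial-factor approximation unless P${}={}$NP. The proof uses priors equal to $2^{-2n}$ and a state of probability $2^{-2n^2}$. Moreover, the observer's own task in that proof is NP-hard, because the posterior under the full mask is nonzero exactly when a given formula is satisfiable. So the result leaves open whether deception is hard at states that actually occur, against an observer who can actually do the inference.

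The same authors singled out \emph{additive} networks, in which a node responds only to the number of its parents that equal~1. For these they gave a reduction from Densest $k$-Subgraph, in order to exclude a PTAS, and an $n$-approximation for monotone transitions (their Theorem~7 and Proposition~9). This leaves open whether additive networks admit, say, a $\sqrt n$-approximation.

We answer both questions. First, we show that the gap between value $0$ and almost the maximum value $n^{1/p}$ is NP-hard with fair priors and monotone transitions, at all but an exponentially small fraction of states, and with exact polynomial-time inference for every admissible mask (Theorem~\ref{thm:general}). This holds even if the algorithm may exceed the budget by any constant factor. Second, we show that monotone additive networks are NP-hard to approximate within $n^{1-\epsilon}$, even when all priors are $1/2$ and all nodes follow one threshold rule (Theorem~\ref{thm:additive}). This is our main technical result. Finally, we give a $\delta n$-approximation for all additive networks and every constant $\delta>0$ (Theorem~\ref{thm:alg}). The optimal exponent for additive networks is therefore exactly~$1$.

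\medskip
\noindent{\bf Related Work } We know of no later improvement to the bounds of \citet{EDV}, apart from what their additive reduction inherits from Densest $k$-Subgraph. That problem has no PTAS unless NP has randomized subexponential algorithms \citep{Khot}, and is hard within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis \citep{Manurangsi}. A recent preprint addresses constant-factor hardness \citep{DkS26}. Since Densest $k$-Subgraph has an $O(n^{1/4+\epsilon})$-approximation \citep{BCCFV}, that reduction cannot give a tight bound. Hardness within $n^{1-\epsilon}$ is known for influence maximization with fixed thresholds \citep{KKT,ST}. Those proofs use several rounds of propagation, first to check a solution and then to reward it, whereas our networks have a single round.

Selecting which features to reveal is also studied under the name of probabilistic sufficient reasons, which are hard to approximate for circuits \citep{WMHK} and, under a quasi-polynomial assumption, for decision trees \citep{Koz}. These results concern worst-case inputs. Like \citet{WMHK}, we represent a Boolean choice by a block of input bits. \citet{PD} showed that MAP can be hard to approximate in networks where marginals are easy. \citet{CNC} study attacks on Bayesian inference by deleting and replicating data.

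Our proofs borrow several ideas. Theorem~\ref{thm:general} combines a variant of the monotone function of \citet{Andreev} with the list decoder of \citet{Sudan}. Theorem~\ref{thm:additive} represents positive, negative and absent literals by full, empty and half-full blocks, as \citet{BLLPW} do with blocks of length two to exclude a PTAS for Close to Most Strings. They enforce consistency with additional random constraints, which contribute to the objective and leave a constant gap. We instead give every constraint its own Hadamard half-block, so that no additional constraints are needed. The exchange argument in Theorem~\ref{thm:alg} follows the extremal method of \citet{Hoeffding}. Its version for a single sum is known, for example from the Google Code Jam 2016 problem ``Red Tape Committee.''

\section{Preliminaries}

We use the model of \citet{EDV}. Stage~0 consists of independent bits $\X^0=(X^0_1,\dots,X^0_n)$ with priors $\rho_j=\PP(X^0_j=1)$. The priors are \emph{fair} if all equal $1/2$. Given $\X^0=\y$, the stage-1 bits $X^1_1,\dots,X^1_n$ are independent, and $X^1_i=1$ with probability $f_i(\y)$. The transition $f_i$ depends only on the parents of node~$i$ and is given by a circuit.

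Nature draws a state $\x$ from the prior. The attacker sees $\x$ and picks a mask $\eta\subseteq[n]$, which is \emph{admissible} if $|\eta|\le k$. The observer's belief about stage~0 is the random vector $\Y$ with $Y_j=x_j$ for $j\notin\eta$ and independent $Y_j\sim\mathrm{Bernoulli}(\rho_j)$ for $j\in\eta$. Let $\X^1$ be drawn from the transitions at $\x$, and let $\X^1_\eta$ be drawn independently from the transitions at $\Y$. For a fixed $p\in\mathbb N\cup\{\infty\}$, the value of the mask is
\[
V_p(\eta)=\E\,\|\X^1-\X^1_\eta\|_p=\E\big[K^{1/p}\big]\in[0,n^{1/p}],
\]
where $K$ is the number of coordinates in which the two vectors differ. Here $K^{1/\infty}$ is $1$ for $K\geq 1$ and $0$ for $K=0$.

The problem DBNM is to maximize $V_p$ over admissible masks, given the network, $\x$ and $k$. We write $\OPT_p$ for the optimum. An algorithm has ratio $\kappa$ if it returns an admissible mask of value at least $\OPT_p/\kappa$. The targeted problem TDBNM is to minimize $\E\|\x^*-\X^1_\eta\|_p$ for a given target $\x^*$. We only need deterministic targets.

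We use Hoeffding's inequality throughout: a sum of at most $s$ independent bits exceeds its mean by $d$ or more with probability at most $e^{-2d^2/s}$, and the same bound holds for the lower tail. Logarithms are to base~2.

\section{Complexity of Deception When Inference Is Easy}

We need a network in which exponentially many masks are plausible attacks, while the posterior under any one mask depends on only a few of them. Low-degree polynomials provide this. The \emph{graph} of $g\in\F_q[a]$ is the set $\{(a,g(a)):a\in\F_q\}$.

\begin{lemma}[\citealp{Sudan}]\label{lem:list}
Fix an integer $c\ge1$. Let $q\ge 64cN$ be prime, and let $H\subseteq\F_q^2$ satisfy $|H|\le16cq$. At most $32c$ polynomials of degree less than $N$ have their graph inside $H$, and they can be listed deterministically in time polynomial in $q$.
\end{lemma}

\begin{proof}
There are more than $16cq$ monomials $a^ib^j$ with $i\le(q-1)/2$ and $j\le32c$. Linear algebra therefore gives a nonzero combination $Q(a,b)$ of them that vanishes on $H$. If the graph of $g$ lies in $H$, then $Q(a,g(a))$ has $q$ roots and degree at most $(q-1)/2+32c(N-1)<q$, so it is the zero polynomial. Thus $b-g(a)$ divides $Q$. There are at most $32c$ such factors. The algorithm of \citet{RR}, with univariate roots found by exhaustive search, lists them in time polynomial in $q$.
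\end{proof}

\begin{theorem}\label{thm:general}
Fix $\epsilon\in(0,1)$ and an integer $c\ge1$. From a CNF formula $\Phi$ one can construct in polynomial time a network with fair priors and monotone deterministic transitions, together with a budget $k$, such that the following holds. There is a polynomial-time decidable set $T$ of states, containing $0101\cdots01$ and having probability at least $1-2^{-n^{1-\epsilon}}$, such that for every $\x\in T$ and every $p$:
\begin{enumerate}
\item[(a)] for every mask with $|\eta|\le ck$, the distribution of $\X^1_\eta$ can be computed exactly in polynomial time from $\Phi$, $\eta$ and the visible bits;
\item[(b)] if $\Phi$ is satisfiable, then $\OPT_p\ge n^{1/p}-2^{-n^{1-\epsilon}}$;
\item[(c)] if $\Phi$ is unsatisfiable, then $V_p(\eta)=0$ for every mask with $|\eta|\le ck$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ have $N$ variables. By adding unused variables we may assume that $N$ is large. Choose a prime $q\in[64cN,128cN]$ and set
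\[
R=16\,q^{\lceil3/\epsilon\rceil},\qquad n=q^2R,\qquad k=qR.
\]
Since $n^\epsilon\ge q^3$, we have $n^{1-\epsilon}\le R/q$. Hence, for large $N$,
\begin{equation}\label{eq:small}
nq\,e^{-R/128}\le 2^{-n^{1-\epsilon}}.
\end{equation}

Divide stage~0 into $q^2$ consecutive blocks of $R$ bits, indexed by $\F_q^2$. A block is \emph{heavy} in $\y$ if it contains at least $5R/8$ ones. Let $H(\y)$ be the set of heavy blocks. Call a polynomial $\sum_{i=1}^N\sigma_ia^{i-1}$ a \emph{witness} if $\sigma\in\{0,1\}^N$ satisfies $\Phi$. All stage-1 nodes use the same Boolean transition:
\[
f(\y)=1\iff |H(\y)|>16cq\ \text{ or }\ H(\y)\text{ contains the graph of a witness}.
\]
This function is monotone. By Lemma~\ref{lem:list} it can be evaluated in polynomial time, so a circuit for it can be built in polynomial time.

Let $T$ consist of the states in which every block has between $7R/16$ and $9R/16$ ones. Hoeffding's inequality gives $\PP(\X^0\notin T)\le2q^2e^{-R/128}$, which is at most $2^{-n^{1-\epsilon}}$ by \eqref{eq:small}. Fix $\x\in T$. No block is heavy in $\x$, so $\X^1=\mathbf 0$. For a mask $\eta$ put $\pi=\PP(f(\Y)=1)$. Then $\X^1_\eta$ equals $\mathbf 1$ with probability $\pi$ and $\mathbf 0$ otherwise, and $V_p(\eta)=\pi n^{1/p}$.

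Suppose $|\eta|\le ck$. Let $C$ be the set of blocks in which the visible ones and the masked bits together number at least $5R/8$. Each block in $C$ has at least $R/16$ masked bits, so $|C|\le16cq$. Also $H(\Y)\subseteq C$ always. Therefore $f(\Y)=1$ exactly when $H(\Y)$ contains the graph of a witness. If $\Phi$ is unsatisfiable there is no witness, which proves~(c).

For (a), use Lemma~\ref{lem:list} to list the at most $32c$ witnesses whose graphs lie in $C$. Blocks are heavy in $\Y$ independently, with probabilities given by binomial tails. Inclusion--exclusion over the listed witnesses expresses $\pi$ as a signed sum of at most $2^{32c}$ products of these probabilities.

For (b), take a witness and mask all zeros in the $q$ blocks of its graph. This mask is admissible. In each of these blocks the expected number of ones in $\Y$ is at least $(R+7R/16)/2=5R/8+3R/32$. So each of them fails to be heavy with probability at most $e^{-9R/512}\le e^{-R/128}$. Thus $\pi\ge1-qe^{-R/128}$, and \eqref{eq:small} gives~(b).
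\end{proof}

The reduction of \citet{EDV} also assigns value zero to unsatisfiable formulas. What Theorem~\ref{thm:general} adds is that the full gap survives fair priors, monotonicity, typical states and exact inference, all at once. In particular, it rules out algorithms that succeed only on an inverse-polynomial fraction of the states.

\begin{corollary}\label{cor:general}
Consider polynomial-time algorithms that may mask $ck$ bits, run on the networks that Theorem~\ref{thm:general} builds from satisfiable formulas. If a deterministic algorithm finds a mask of positive value for every $\x\in T$, then P${}={}$NP. If a randomized algorithm finds one with probability at least $1/\mathrm{poly}(n)$, over its coins and a state drawn from the prior, then RP${}={}$NP.
\end{corollary}

\begin{proof}
Given $\Phi$, run the algorithm at a state $\x$, and accept if $\x\in T$, $|\eta|\le ck$ and $\pi>0$. This test takes polynomial time by (a), and never accepts an unsatisfiable formula by (c). In the deterministic case use $\x=0101\cdots01$. In the randomized case draw $\x$ from the prior. A satisfiable formula is then accepted with probability at least $1/\mathrm{poly}(n)-2^{-n^{1-\epsilon}}$, and polynomially many repetitions raise this to $1/2$.
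\end{proof}

The targeted problem inherits the same gap.

\begin{corollary}
On the same networks, with target $\mathbf 1$ and $\x\in T$, it is NP-hard to distinguish an optimal targeted distance of at most $2^{-n^{1-\epsilon}}$ from one equal to $n^{1/p}$.
\end{corollary}

\begin{proof}
The distance to the target is $(1-\pi)n^{1/p}=n^{1/p}-V_p(\eta)$.
\end{proof}

\section{Tight Bounds for the Additive Case}

Theorem~\ref{thm:general} shows that monotonicity alone does not help the attacker. We now show that additivity alone does help, and determine by how much.

\begin{definition}
A network is \emph{additive} if each $f_i$ is a function of the sum $Z_i$ of the parents of node $i$, given as a table of rationals. ADBNM is DBNM on additive networks. A \emph{uniform threshold instance} has fair priors, budget $n/4$, exactly $n/2$ parents for every stage-1 node, and a common transition $f_i(z)=\lambda\cdot\mathbf 1[z\ge\tau]$.
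\end{definition}

Below we take $\lambda=1$ if $p=1$, and $\lambda=1/n$ otherwise.

\subsection{Inapproximability within $n^{1-\epsilon}$}

We reduce from Independent Set. A graph is first turned into many conjunctions over few variables. A threshold node cannot penalize a masked bit directly, but the budget can: a bit masked outside the node's parents is wasted. To express a conjunction we also need the node to be indifferent to all variables that the conjunction does not mention. We achieve this by letting it see half of each of their blocks. The halves come from orthogonal characters, so no mask can be biased toward many of them.

\paragraph{Conjunctions.} Let $G$ be a graph on $[N]$ with independence number $\alpha$. Let $r$ be an integer with $5\le r\le\log N$, and assume that $N$ is large. Introduce a Boolean variable $y_{t,e}$ for each $t\in[r]$ and each unordered pair $e$ of distinct vertices. There are $L=rN(N-1)$ literals.

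For each of the $m=N^r$ tuples $u=(u_1,\dots,u_r)\in[N]^r$, define a conjunction $A_u$ of $w=r(N-1)$ literals. For every $t$ and every vertex $v\ne u_t$, it contains $\neg y_{t,\{u_t,v\}}$ if $v$ is adjacent to $u_t$ and $v<u_t$, and it contains $y_{t,\{u_t,v\}}$ otherwise. Then $A_u$ and $A_{u'}$ contain opposite literals exactly when $u_t$ and $u'_t$ are adjacent for some $t$. This has two consequences.
\begin{enumerate}
\item[(F1)] Some assignment satisfies at least $\alpha^r$ conjunctions, namely those indexed by $I^r$ for a maximum independent set $I$.
\item[(F2)] If an assignment satisfies $M$ conjunctions, then the $r$ coordinate projections of their index set are independent sets. The largest of them has size at least $M^{1/r}$.
\end{enumerate}

\paragraph{The network.} Let $R$ be the least power of $4$ exceeding $m$, and let $n=LR$. Then $m<R\le4m$, and $R\ge1024L^2$ for large $N$. Stage~0 has one block of $R$ bits for each literal $b$. Its positions are written $(b,j)$ with $j\in\F_2^{\log R}$. The characters of $\F_2^{\log R}$ are the $R$ orthogonal functions $j\mapsto(-1)^{\langle s,j\rangle}$. Assign distinct nonconstant characters $\chi_u$ to the $m$ tuples.

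Call a literal $b$ \emph{neutral} for $u$ if neither $b$ nor $\neg b$ is in $A_u$. Define
\[
P_u=\{(b,j):b\in A_u\}\ \cup\ \{(b,j):b\text{ is neutral for }u\text{ and }\chi_u(j)=1\}.
\]
Then $|P_u|=wR+(L-2w)R/2=n/2$. Distribute the $n$ stage-1 nodes among the tuples as evenly as possible, so that each tuple receives between $n/(2m)$ and $2n/m$ nodes. The nodes of $u$ have parent set $P_u$. With fair priors and
\[
k=\frac n4,\qquad \tau=\frac{5n}{16}+\frac{wR}{8}-\frac R{16},
\]
this is a uniform threshold instance.

\paragraph{Balanced states.} Put $\gamma=1/(32L)$ and $\Delta=\gamma n=R/32$. A state $\x$ is \emph{balanced} if
\[
\Big|\sum_j\chi(j)(-1)^{x_{b,j}}\Big|\le\gamma R
\]
for every literal $b$ and every character $\chi$, including the constant one. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:balanced}
\PP(\X^0\text{ is not balanced})\le2n\exp\big(-R/(2048L^2)\big).
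\end{equation}
There is also an explicit balanced state. Split $j$ into halves $(j',j'')$ and let $x_{b,j}=\langle j',j''\rangle\bmod2$. Each sum above then has absolute value $\sqrt R\le\gamma R$.

For a mask $\eta$, let $Z_u=\sum_{(b,j)\in P_u}Y_{b,j}$ and $W(\eta)=\sum_u\PP(Z_u\ge\tau)$.

\begin{lemma}\label{lem:main}
At every balanced state the following hold.
\begin{enumerate}
\item[(i)] Some admissible mask has $W(\eta)\ge\alpha^r/2$.
\item[(ii)] From any admissible mask $\eta$ one can compute, in time polynomial in $n$, an independent set $I$ with $W(\eta)\le|I|^r+1025L^3$.
\item[(iii)] Every mask satisfies $\frac{\lambda n}{4m}W(\eta)\le V_p(\eta)\le\frac{2\lambda n}{m}W(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By balance, the number of zeros in each block is within $\gamma R/2$ of $R/2$. The half-block $\{j:\chi_u(j)=1\}$ has indicator $(1+\chi_u)/2$, so the number of zeros in it is within $\gamma R/2$ of $R/4$. The same bounds hold for ones. Hence the number $z_u$ of ones of $\x$ in $P_u$ satisfies
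\begin{equation}\label{eq:z}
|z_u-n/4|\le\Delta/2.
\end{equation}
Masking a zero in $P_u$ raises $\E Z_u$ by $1/2$, and masking a one lowers it by $1/2$. Under an admissible mask, $Z_u$ involves at most $n/4$ random bits. It therefore deviates from its mean by $\Delta$ or more in a given direction with probability at most
\[
\beta=e^{-8\Delta^2/n}=e^{-R/(128L)}\le e^{-\sqrt R/4}.
\]
For large $N$ we have $m\beta\le1$ and $\beta\le1/2$.

\emph{Proof of (i).} Take the assignment from (F1), and let $S^*$ be the set of zeros in the blocks of its $L/2$ true literals. Then $|S^*|\le n/4+\Delta/4$. Discard at most $\Delta/4$ positions to obtain an admissible mask $\eta$. If $A_u$ is satisfied, the true literals are the $w$ literals of $A_u$ and $L/2-w$ neutral ones. Hence
\[
|\eta\cap P_u|\ge\frac{wR}2+\Big(\frac L2-w\Big)\frac R4-\frac\Delta4-\frac\Delta4=\frac n8+\frac{wR}4-\frac\Delta2.
\]
Using \eqref{eq:z} and $R/16=2\Delta$, we get
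\[
\E Z_u=z_u+\frac{|\eta\cap P_u|}2\ge\frac{5n}{16}+\frac{wR}8-\frac{3\Delta}4\ge\tau+\Delta.
\]
So each satisfied conjunction contributes at least $1-\beta\ge1/2$ to $W(\eta)$.

\emph{Proof of (ii).} Let $S$ be the set of masked zeros, and let $S_b=\{j:(b,j)\in S\}$. Define an assignment as follows: of two opposite literals, make true the one with the larger $|S_b|$, breaking ties arbitrarily. Let $M$ be the number of conjunctions it satisfies. By (F2) we can compute an independent set $I$ with $M\le|I|^r$.

Write $\widehat S_b(\chi)=\sum_{j\in S_b}\chi(j)$. Parseval's identity gives $\sum_\chi\widehat S_b(\chi)^2=R|S_b|\le R^2$. So for each $b$, at most $\gamma^{-2}$ characters have $|\widehat S_b(\chi)|>\gamma R$. Call $u$ \emph{exceptional} if $|\widehat S_b(\chi_u)|>\gamma R$ for some $b$. Since the $\chi_u$ are distinct, at most $L\gamma^{-2}=1024L^3$ tuples are exceptional.

Suppose that $u$ is not exceptional and $A_u$ is not satisfied. By the definition of $P_u$,
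\[
2|S\cap P_u|=|S|+\sum_{b\in A_u}\big(|S_b|-|S_{\neg b}|\big)+\sum_{b\text{ neutral for }u}\widehat S_b(\chi_u).
\]
The first term is at most $n/4$. In the middle sum, a false literal contributes at most $0$, and every literal contributes at most $(1+\gamma)R/2$. As $w\le L/2$, this sum is at most $(w-1)R/2+\Delta/4$. The last sum is at most $L\gamma R=\Delta$. Together with \eqref{eq:z}, these bounds give
\[
\E Z_u\le z_u+\frac{|S\cap P_u|}2\le\frac{5n}{16}+\frac{(w-1)R}8+\frac{13\Delta}{16}\le\tau-\Delta.
\]
Such a tuple contributes at most $\beta$ to $W(\eta)$. Thus $W(\eta)\le M+1024L^3+m\beta\le|I|^r+1025L^3$.

\emph{Proof of (iii).} By \eqref{eq:z}, $z_u<\tau$ for all $u$. So $\X^1=\mathbf 0$, and $K$ counts the ones in $\X^1_\eta$. It follows that
\[
\frac{\lambda n}{2m}W(\eta)\le\E K\le\frac{2\lambda n}mW(\eta).
\]
It remains to show that $\E K/2\le V_p(\eta)\le\E K$. The upper bound holds because $K^{1/p}\le K$, and it is an equality for $p=1$. For $p>1$, condition on $\Y$. Then $K$ is binomial with mean $\mu\le\lambda n=1$, so $K\ge1$ with probability at least $1-e^{-\mu}\ge\mu/2$. Averaging over $\Y$ gives $V_p(\eta)\ge\PP(K\ge1)\ge\E K/2$.
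\end{proof}

We use the following theorem of \citet{Zuckerman}, which derandomizes a result of \citet{Hastad}: for every $\delta>0$, it is NP-hard to approximate the maximum independent set of an $N$-vertex graph within $N^{1-\delta}$.

\begin{theorem}\label{thm:additive}
Fix $\epsilon\in(0,1)$ and $p\in\mathbb N\cup\{\infty\}$. Unless P${}={}$NP, ADBNM has no polynomial-time $n^{1-\epsilon}$-approximation, even on uniform threshold instances. Unless RP${}={}$NP, no randomized polynomial-time algorithm attains this ratio on every such network with probability at least $1/\mathrm{poly}(n)$, taken over its coins and a state drawn from the prior.
\end{theorem}

\begin{proof}
Suppose that an admissible mask has value at least $\OPT_p/(n/g)$ at a balanced state. Parts (i) and (iii) of Lemma~\ref{lem:main} give $W(\eta)\ge g\alpha^r/(16n)$. Since $n\le4LN^r$, part (ii) yields an independent set $I$ with
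\begin{equation}\label{eq:transfer}
|I|^r\ge\frac g{64L}\Big(\frac\alpha N\Big)^r-1025L^3.
\end{equation}

Take $\delta=\epsilon/4$ and $r=\lceil7/\delta\rceil$, so that the construction runs in polynomial time. For large $N$, both $64L$ and $1025L^3$ are at most $N^7\le N^{\delta r}$. Ratio $n^{1-\epsilon}$ corresponds to $g=n^\epsilon\ge N^{4\delta r}$. If $\alpha\ge N^{1-\delta}$, then \eqref{eq:transfer} gives
\[
|I|^r\ge N^{2\delta r}-N^{\delta r}\ge N^{\delta r},
\]
and so $|I|\ge N^\delta\ge\alpha/N^{1-\delta}$. If $\alpha<N^{1-\delta}$, a single vertex is within a factor $N^{1-\delta}$ of optimal. The larger of the two sets is therefore an $N^{1-\delta}$-approximation. Running a deterministic algorithm at the explicit balanced state proves the first claim.

For the second claim, draw the state from the prior. By \eqref{eq:balanced}, it is unbalanced with probability smaller than any inverse polynomial. So with inverse-polynomial probability the state is balanced and the mask attains the ratio. Repeat polynomially many times and keep the largest independent set found. This is an $N^{1-\delta}$-approximation with high probability. Hence NP${}\subseteq{}$BPP, which implies RP${}={}$NP.
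\end{proof}

A stronger assumption narrows the remaining gap further.

\begin{corollary}\label{cor:quasi}
Fix $\epsilon\in(0,1/5)$ and $p$. Unless NP has randomized quasi-polynomial-time algorithms, uniform threshold instances have no polynomial-time approximation with ratio $n/2^{(\log n)^{4/5+\epsilon}}$.
\end{corollary}

\begin{proof}
Let $\ell=\log N$ and $h=2^{\ell^{3/4+\epsilon}}$. \citet{KP} give a randomized quasi-polynomial-time reduction from SAT to approximating the maximum independent set within $N/h$. Use our construction with $r=\lceil\ell^{1/4}\rceil$, which takes quasi-polynomial time. Since $\log n\ge\ell^{5/4}$, the assumed ratio corresponds to $g\ge2^{\ell^{1+5\epsilon/4}}$, whereas $h^r\le2^{2\ell^{1+\epsilon}}$ and $L=2^{O(\ell)}$. If $\alpha\ge N/h$, then \eqref{eq:transfer} gives $|I|\ge h$ for large $N$. Otherwise a single vertex suffices.
\end{proof}

\subsection{Approximation Algorithm without Monotonicity}

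The algorithm of \citet{EDV} attacks one stage-1 node at a time, and uses monotonicity to decide which parents to hide. We show that any constant number of nodes can be attacked jointly, with arbitrary additive transitions and arbitrary rational priors.

Fix a set $J$ of at most $t$ stage-1 nodes. Let $K_J$ count the coordinates in $J$ where $\X^1$ and $\X^1_\eta$ differ, and put $U_J(\eta)=\E\lfloor K_J^{1/p}\rfloor$. The floor only serves to keep the arithmetic rational. Place two stage-0 variables in the same \emph{class} if they have the same realized value and the same children in $J$. There are at most $2^{t+1}$ classes. Sort each class by prior, breaking ties arbitrarily. A mask is \emph{$J$-extreme} if it meets each class in the union of a prefix and a suffix, either of which may be empty.

\begin{algorithm}[h]
\caption{Approximation for additive networks}\label{alg}
\begin{algorithmic}[1]
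\State partition the stage-1 nodes into $\lceil n/t\rceil$ groups of size at most $t$
\For{each group $J$ and each admissible $J$-extreme mask $\eta$}
\State compute $U_J(\eta)$
\EndFor
\State \Return the mask with the largest computed value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For all fixed $t\ge1$ and $p$, Algorithm~\ref{alg} runs in polynomial time and has ratio $2\lceil n/t\rceil$ on every additive network. In particular, for every fixed $\delta>0$, ADBNM has a polynomial-time algorithm with ratio $\delta n$ for all large $n$.
\end{theorem}

\begin{proof}
Each group has at most $(n+1)^{2^{t+2}}$ extreme masks. For a given mask, the vector $(Z_i)_{i\in J}$ takes at most $(n+1)^t$ values, and its distribution can be computed by adding the masked bits one at a time. Given this vector, the coordinates in $J$ disagree independently with known probabilities. So $U_J(\eta)$ can be computed exactly, and the running time is polynomial.

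We claim that some $J$-extreme mask maximizes $U_J$ among all admissible masks. Assume first that the priors within each class are distinct. Among the maximizers, choose one with the least total rank, where the rank of a variable is its position in its class. If this mask is not extreme, some class contains a masked variable $j$ and visible variables $j^-,j^+$ with $\rho_{j^-}<\rho_j<\rho_{j^+}$.

Keep the rest of the mask fixed and hide exactly one of these three variables. They contribute $2x_j+B$ to the sum of each of their children in $J$, where $B$ is a Bernoulli variable with the prior of the hidden one. Hence $U_J$ is an affine function of that prior. Among the three priors, this function is maximized at the middle one, so it is constant. Replacing $j$ by $j^-$ then gives a maximizer of smaller total rank, a contradiction.

If there are ties, replace each $\rho_j$ by $(1-\theta)\rho_j+\theta\,\mathrm{rank}(j)/(n+1)$ for $\theta\in(0,1)$. The priors become distinct within each class and keep their order. So the maximum over admissible extreme masks equals the maximum over all admissible masks. Both maxima are continuous in $\theta$, and letting $\theta\to0$ proves the claim.

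Let $\eta^*$ be optimal for $V_p$, and let the algorithm return $\hat\eta$, found for the group $\hat J$. For nonnegative integers $K$, the map $K\mapsto K^{1/p}$ is nondecreasing and subadditive, and $K^{1/p}\le2\lfloor K^{1/p}\rfloor$. Therefore
\[
\OPT_p\le2\sum_JU_J(\eta^*)\le2\lceil n/t\rceil\,U_{\hat J}(\hat\eta)\le2\lceil n/t\rceil\,V_p(\hat\eta).\qedhere
\]
\end{proof}

\subsection{Variants of the Objective}

\citet{EDV} define the targeted problem as a minimization, but analyze their algorithm by rewarding nodes that take the desired value. For this reward version, in which $K$ counts agreements with $\x^*$, Theorems~\ref{thm:additive} and~\ref{thm:alg} hold with the same proofs (use $\x^*=\mathbf 1$ in the reduction). The minimization version is much harder when priors are unrestricted.

\begin{proposition}
For all fixed $d\in\mathbb N$ and $p$, it is NP-hard to approximate the minimum targeted distance within $2^{n^d}$, even for monotone additive transitions with at most two parents.
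\end{proposition}

\begin{proof}
Take a Vertex Cover instance with budget $k$. Create a stage-0 variable for each vertex, and for each edge a stage-1 node computing the OR of its endpoints. Equalize the two stages with unused variables or with nodes that are constantly~1. Let $\x=\mathbf 0$ and $\x^*=\mathbf 1$, and let all priors be $1-\theta$, where $\theta=2^{-n^d}/(2n)$. Masking a cover gives distance at most $n\theta$. Any other mask leaves some node certainly~0, and gives distance at least~$1$. Since $2^{n^d}n\theta<1$, an approximation finds a cover of size at most $k$ whenever one exists.
\end{proof}

We have taken $\X^1_\eta$ to follow the joint posterior. One could instead give it independent coordinates with the same marginals. This changes nothing for $p=1$, and our three theorems persist for all~$p$. In Theorem~\ref{thm:general}, the inequality $K^{1/p}\ge n^{1/p}K/n$ still gives $V_p\ge\pi n^{1/p}$. In Lemma~\ref{lem:main}(iii), the bound $\PP(K\ge1)\ge1-e^{-\E K}$ holds without conditioning.

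For the algorithm, put $s=V_1(\eta)$ and $\psi(s)=\min(s,s^{1/p})$. Then $\psi(s)/16\le V_p(\eta)\le\psi(s)$. The upper bound follows from $K^{1/p}\le K$ and Jensen's inequality. The lower bound follows from $\PP(K\ge1)\ge s/2$ when $s\le1$, and from the Paley--Zygmund bound $\PP(K\ge s/2)\ge1/8$ when $s\ge1$. Since $\psi$ is nondecreasing and concave with $\psi(0)=0$, running Algorithm~\ref{alg} with $p=1$ loses only a further factor of $16$, which a larger $t$ absorbs.

\section{Conclusion}

The difficulty of deceiving by omission does not depend on rare states, extreme priors or intractable inference. Without any of these, it remains NP-hard to find a mask with any effect, even when almost complete deception is possible. Additivity guarantees a polynomial approximation ratio, with or without monotonicity, and the best exponent is exactly~$1$ unless P${}={}$NP. Under the assumption of Corollary~\ref{cor:quasi}, the best ratio lies between $n/2^{(\log n)^{4/5+\epsilon}}$ and $\delta n$. Our additive reduction needs many parents per node and an exact budget. We leave open the best ratio when the number of parents is bounded, or when the budget may be exceeded by a constant factor.

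\end{document}
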